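# A smooth clause-wise relaxation of 3-SAT with no spurious local minima on satisfiable formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct eight fixed $C^\infty$ clause losses, with each variable living on a compact manifold of dimension 50, whose sum has no spurious local minimum on any satisfiable 3-SAT formula. The construction applies to every average of smooth nonnegative losses of bounded arity on tori, and it multiplies the number of parameters by a constant. When the original minimum is zero, the lifted objective has connected sublevel sets and obeys a convexity-type inequality: every sup-norm ball of radius $\rho$ contains a point whose loss is at most $1-c(\rho)$ times that of the center, where $c(\rho)>0$ does not depend on the size of the instance. Hence $O(\log m)$ exact minimizations over balls of any fixed radius decide a formula with $m$ clauses, from any initial point. We do not claim that these steps are efficient, or that gradient descent succeeds.

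## Notations

- **Spaces:** $\mathbb T=\mathbb R/8\mathbb Z$ has its flat metric and $\mathbb S^j=\mathbb R^j\cup\{\infty\}$ has its round metric. For a Riemannian manifold $M$ and $\mu\in M^n$,
$$\mathcal B(\mu,\rho)=\{\mu'\in M^n:\ \mathrm{dist}(\mu'_v,\mu_v)\leqslant\rho\ \text{ for all } v\in[n]\}.$$

- **Lévy time:** $T$ is the time at which a standard Brownian motion started from $1$ hits $0$. Its density is
$$\boxed{p(t)=(2\pi)^{-1/2}\,t^{-3/2}e^{-1/(2t)}}$$
for $t>0$, and $p(t)=0$ otherwise. We have $\mathbb P(T>t)\leqslant t^{-1/2}$ and
$$\mathbb E\,(T+1/T)^{1/4}<\infty,\qquad \mathbb E\min(1,yT)^2\leqslant 2\sqrt y\quad(y\geqslant0).\tag{1}$$

- **Square roots:** if a smooth function $\varphi\geqslant0$ on a torus has Hessian norm at most $B$, then $\|\nabla\varphi\|^2\leqslant2B\varphi$. Thus $\sqrt\varphi$ is $\sqrt{B/2}$-Lipschitz (Glaeser [1963]).

## 1 Lifted objective

### 1.1 Sum of local losses

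Fix an arity $k\geqslant2$ and a dimension $d\geqslant1$. An instance is an objective
$$L(a)=\frac1m\sum_{i=1}^m\ell_i(a_{e_{i,1}},\dots,a_{e_{i,k}}),\qquad a\in(\mathbb T^d)^n,$$
with arbitrary indices $e_{i,u}\in[n]$.

**Assumption 1** (Smoothness). Each $\ell_i:(\mathbb T^d)^k\to[0,1]$ is $C^\infty$, with Hessian norm at most $B$.

We will build a compact manifold $M$ without boundary, of dimension $24d+26$, and a rule that turns each loss $\ell$ into a smooth loss $\widehat\ell\geqslant0$ on $M^k$. The rule does not see the rest of the instance. The lifted objective is
$$\boxed{F(\mu)=\frac1m\sum_{i=1}^m\widehat\ell_i(\mu_{e_{i,1}},\dots,\mu_{e_{i,k}})},\qquad\mu\in M^n.$$
Zeros of $F$ round to zeros of $L$ (Lemma 5). Our main result is Theorem 8. When Assumption 1 holds and $\min L=0$, it gives
$$\min_{\mathcal B(\mu,\rho)}F\leqslant(1-c)\,F(\mu)\qquad\text{for all }\mu\text{ and all }\rho>0,$$
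with $c=c(\rho,k,d,B)>0$ independent of $n$ and $m$. A convex function with minimum zero, on a convex set of diameter $\Delta\geqslant\rho$, satisfies this inequality with $c=\rho/\Delta$.

**Earlier work.** Achab [2026] attaches a belief state of constant size to each clause of a formula, in search of a relaxation that behaves like a convex one. A small value of his loss certifies satisfiability, but nothing ensures that descent can reach such a value. For the multilinear relaxation, Karalias et al. [2026] prove convergence under conditions on the formula and the initial point. Three other lines of work remove spurious local minima.

- Low-rank semidefinite relaxations do so for generic costs when the rank grows with the instance, and they reach the semidefinite optimum (Boumal et al. [2020]). A constant dimension suffices on all graphs for noiseless synchronization, which is solvable in polynomial time (Markdahl et al. [2018], McRae and Boumal [2024]).
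- Auxiliary parameters can remove all bad local minima of very general losses (Liang et al. [2018], Kawaguchi and Kaelbling [2020]). The minima are sent to infinity (Sohl-Dickstein and Kawaguchi [2019]), which a compact domain does not allow.
- Closest to us, Erementchouk et al. [2023] study an exact relaxation of Max-Cut on the circle in which no suboptimal cut is a local optimum. Their loss is piecewise linear, and their argument relies on its kinks.

We know of no earlier relaxation of an NP-complete problem that is a sum of fixed smooth local terms, uses a fixed compact manifold per variable, and has no spurious local minima on satisfiable instances.

### 1.2 Belief state

We first give each variable four candidate values and a belief about which one to use. Let $D=4d+4$ and $N=\mathbb T^D$. Write a point of $N$ as
$$x=(w,a^0,a^1,a^2,a^3),\qquad w=(r^1,r^2,r^3,q)\in[-4,4)^4,\qquad a^j\in\mathbb T^d.$$
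We call the $a^j$ *registers* and $q$ the *timer*. The *belief* is $r=(r^0,\dots,r^3)$, where $r^0=1-r^1-r^2-r^3$.

Fix $V:\mathbb R^4\to[0,\infty]$ that is a nondecreasing function of $\|w\|$, is zero for $\|w\|\leqslant2$, is infinite for $\|w\|\geqslant3$, and makes $e^{-V}$ smooth. Given $\ell$, define for $x_1,\dots,x_k\in N$
$$g=\sum_uV(w_u)+\sum_{u<u'}\|w_u-w_{u'}\|^2+\sum_{j=0}^3\ell(a_1^j,\dots,a_k^j)\prod_u(r_u^j)^2,\qquad\boxed{f_\ell=1-e^{-g}}.$$
The function $f_\ell$ is smooth on $N^k$, its Hessian is bounded in terms of $k,d,B$, and
$$\tfrac12\min(1,g)\leqslant f_\ell\leqslant\min(1,g).\tag{2}$$

This loss lets us travel from any point to any target while paying only a constant factor. Let $\xi$ be uniform on the three-dimensional simplex $\{\xi\in\mathbb R^4:\sum_j\xi^j=1,\ \xi^j\geqslant1/8\}$. Almost surely we can define¹
$$\nu=\frac{2(r-\xi)}{\|r-\xi\|_1}.$$
Its positive and negative parts $\nu_+,\nu_-$ are probability vectors with disjoint supports. Given $x\in N$ and a target $a^*\in\mathbb T^d$, let $\gamma:[0,5]\to N$ start at $x$ and follow five straight segments:

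1. move $(r,q)$ to $(\nu_+,0)$;
2. move every register $a^j$ with $\nu^j\leqslant0$ to $a^*$;
3. move $r$ to $\nu_-$;
4. move the other registers to $a^*$;
5. move $r$ to $(1,0,0,0)$.

Here $w$ moves inside $[-4,4)^4$ and registers take a shortest route. Each of the five increments therefore lies in $[-8,8]^D$.

**Lemma 2.** *There is $C_0=C_0(k)\geqslant1$ with the following property. If $\gamma_1,\dots,\gamma_k$ are built from $(x_u,a_u^*)_{u\leqslant k}$ with the same $\xi$, and $\ell^*=\ell(a_1^*,\dots,a_k^*)$, then*
$$\mathbb E\sup_{\alpha\in[0,5]}f_\ell(\gamma_1(\alpha),\dots,\gamma_k(\alpha))\leqslant C_0\big(f_\ell(x_1,\dots,x_k)+\ell^*\big).$$

*Proof.* We bound the three parts of $g$ along the path. The norm of $w_u$ never exceeds the maximum of $1$ and its initial value, so $V(w_u)$ never exceeds its initial value. By convexity, each $\|w_u-w_{u'}\|^2$ stays below its initial value plus $\|\nu_u-\nu_{u'}\|^2$.

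Consider now the $j$-th term of the last sum. If $\nu_u^j>0$, then initially $r_u^j>1/8$. So $|r_u^j|$ stays below $8$ times its initial value on segment 1, and the term stays below $64^k$ times its initial value. On segment 5 the term is at most $\ell^*$. On segments 2 to 4 there are three cases.

- If $\nu_u^j>0$ for all $u$, then these registers do not move on segments 2 and 3, and their weights do not increase. The term is zero on segment 4.
- If $\nu_u^j\leqslant0$ for all $u$, then the term is zero on segment 2 and at most $\ell^*$ afterwards.
- If $\nu_u^j>0\geqslant\nu_{u'}^j$ for some $u,u'$, then the term is at most $(\nu_u^j)^2\leqslant\|\nu_u-\nu_{u'}\|^2$.

Thus, along the whole path,
$$g\leqslant64^kg(x_1,\dots,x_k)+4\ell^*+5\sum_{u<u'}\|\nu_u-\nu_{u'}\|^2.$$
Moreover,
$$\|\nu_u-\nu_{u'}\|_1\leqslant\frac{4\|r_u-r_{u'}\|_1}{\|r_u-\xi\|_1}.$$
Since $\xi$ has a bounded density in dimension three, $\mathbb E\|r_u-\xi\|_1^{-2}$ is bounded by an absolute constant. Hence $\mathbb E\sup_\alpha g\leqslant C(k)\,(g(x_1,\dots,x_k)+\ell^*)$, and (2) gives the claim. □

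¹ Projecting from a random center is a classical device of Federer and Fleming [1960] and Hardt and Lin [1987].

### 1.3 Trajectories

The path $\gamma$ may still climb a barrier. To remove it, we let each variable hold a whole trajectory in $N$, and we evaluate the loss at the random time $T$. The heavy tail of $T$ lets a very slow trajectory benefit from a distant solution. The Markov property behind $T$ prevents trajectories from creating new local minima.

Put $\delta=1/(20C_0)$ and fix the following smooth functions.

- For $1\leqslant i\leqslant5$, $\beta_i$ is nondecreasing, equal to $0$ up to $1+(i-1)\delta/5$ and equal to $1$ from $1+i\delta/5$ on.
- $\beta_0$ is nondecreasing, with $\beta_0(s)=0$ for $s\leqslant2$ and $\beta_0(s)=1-e^{-s}$ for $s\geqslant3$.
- $\chi:\mathbb R^{5D}\to(0,1]$ is a Schwartz function equal to $1$ on $[-8,8]^{5D}$.

Let $\mathbf e_q\in\mathbb R^D$ be the unit vector of the timer. For $z=(z_1,\dots,z_5)\in(\mathbb R^D)^5$, set
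$$G(z,s)=\chi(z)\Big[(\beta_0(s)-1)\,\mathbf e_q+\sum_{i=1}^5(\beta_i(s)-1)\,z_i\Big].$$

**Definition 3** (Lifted loss). Let $M=N\times\mathbb S^{5D+2}$. Consider $\mu=(x,h)\in M$ with $h=(z,\sigma,\log y)\in\mathbb R^{5D+2}$, and write $\tau=\sigma^2$. Its *trajectory* and its *toll* are
$$X_\mu(t)=x+G(z,\tau+yt)-e^{-y}G(z,\tau)\in N,\qquad J_\mu(t)=\chi(z)\,yt\,e^{-\tau-yt}\in[0,1].$$
If $h=\infty$, we say that $\mu$ is *at rest*, and we set $X_\mu\equiv x$ and $J_\mu\equiv0$. Finally,
$$\boxed{\widehat\ell(\mu_1,\dots,\mu_k)=\mathbb E\Big[\Big(1+\frac1{4k}\sum_uJ_{\mu_u}(T)\Big)\,f_\ell\big(X_{\mu_1}(T),\dots,X_{\mu_k}(T)\big)\Big]}.$$

Note that $0\leqslant\widehat\ell\leqslant5/4$.

**Lemma 4.** *The function $\widehat\ell$ is $C^\infty$ on $M^k$.*

*Proof.* Let $E(h,t)=(X_\mu(t)-x,\ J_\mu(t))\in\mathbb R^{D+1}$. For finite $h$,
$$E(h,t)=H(z,\sigma,yt)-e^{-y}H(z,\sigma,0),\qquad H(z,\sigma,s)=\big(G(z,\sigma^2+s),\ \chi(z)\,s\,e^{-\sigma^2-s}\big).$$
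For every $A$, the function $H$ and each of its derivatives are $O((1+\|z\|+|\sigma|)^{-A}e^{-s/2})$ on $s\geqslant0$.

Leaving aside the decaying factor in $(z,\sigma)$, it follows that $E$ and its derivatives in $(z,\sigma)$ are
$$O\big(\min(1,\ yt+y,\ 1/(yt)+1/y)\big).$$
The same bound holds for derivatives that involve $\log y$. Indeed, for $j\geqslant1$ we have $(s\partial_s)^jH=O(\min(s,1/s))$ and $(y\partial_y)^je^{-y}=O(\min(y,1/y))$. Since $\min(1,v)\leqslant v^{1/4}$, we conclude that $E$ and each of its $h$-derivatives are bounded, and are also
$$O\big((1+\|h\|)^{-A}(t+1/t)^{1/4}\big)\qquad\text{for every }A.\tag{3}$$

The integrand in Definition 3 is a smooth function of $x_1,\dots,x_k$ and of the vectors $E_u=E(h_u,T)$. By inclusion–exclusion, it is a sum of smooth functions $P_S$ over $S\subseteq[k]$, where $P_S$ does not involve $E_u$ for $u\notin S$ and vanishes when $E_u=0$ for some $u\in S$.

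Fix $u\in S$ and differentiate $P_S$ any number of times in the $x$'s and $h$'s. Each term of the chain rule either contains a derivative of $E_u$ or is $O(\|E_u\|)$. So it obeys (3) with $h=h_u$. By (1), $\mathbb EP_S$ and all its derivatives decay faster than any power of $\max_{u\in S}\|h_u\|$. This decay survives the change of chart $h\mapsto h/\|h\|^2$. Hence $\mathbb EP_S$ extends smoothly by zero to the set where $h_u=\infty$ for some $u\in S$. That extension agrees with Definition 3. □

### 1.4 Rounding

Given $\mu\in M^n$, draw $T$ and an independent $\vartheta$ uniform on $[1/8,1/4]$. For each variable $v$, let $a_v$ be the first register of $X_{\mu_v}(T)$ whose belief is at least $\vartheta$. Such a register exists because the four beliefs sum to one.

**Lemma 5.** *We have $\min F\leqslant\min L$, and $\mathbb E\,L(a)\leqslant C_{\mathrm{rd}}\sqrt{F(\mu)}$ with $C_{\mathrm{rd}}\geqslant 1$ depending only on $k$.*

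*Proof.* For the first claim, put every variable at rest, with $w=0$ and all registers at a minimizer of $L$.

For the second, fix $T$ and one term $\ell$. For each $u$ and $j$, the threshold $\vartheta$ separates $r_u^j$ from $r_1^j$ with probability at most $8|r_u^j-r_1^j|\leqslant16\sqrt g$. If no such separation occurs, all $k$ variables select the same register, with beliefs at least $1/8$, and the rounded loss is at most $64^kg$. By (2), the expected rounded loss is at most
$$\min(1,\ 64k\sqrt g+64^kg)\leqslant C_{\mathrm{rd}}\sqrt{f_\ell}.$$
Average over $T$ and over the terms, and apply Jensen's inequality. □

## 2 Generalized convexity inequality

### 2.1 Method

We use two operations on $M$.

**Time change.** Let $b,\lambda\geqslant0$, not both zero. The map $R_{b,\lambda}$ fixes the points at rest. On other points it keeps $z$ and the sign of $\sigma$ (taken positive if $\sigma=0$), and it sets
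$$\tau'=\tau+yb,\qquad y'=\lambda y,\qquad x'=x-e^{-y}G(z,\tau)+e^{-y'}G(z,\tau'),$$
with $h'=\infty$ if $\lambda=0$. For $\mu'=R_{b,\lambda}\mu$ and $t>0$, substitution gives
$$X_{\mu'}(t)=X_\mu(t'),\qquad J_{\mu'}(t)=(1-b/t')\,J_\mu(t'),\qquad\text{where }t'=b+\lambda t.\tag{4}$$

**Lemma 6.** *The distance from $\mu=(x,h)$ to $R_{b,\lambda}\mu$ tends to zero*

*(I) as $h\to\infty$, uniformly in $x$ and in $(b,\lambda)$ from a compact subset of $[0,\infty)^2\setminus\{(0,0)\}$;*

*(II) as $(b,\lambda)\to(0,1)$, uniformly in $\mu$.*

*Proof.* (I). Every sequence of finite $h\to\infty$ has a subsequence along which $\|z\|+|\sigma|\to\infty$, or $y\to0$, or $y\to\infty$. In the first case $h'\to\infty$, and $x'-x\to0$ because $G$ decays. In the second case $h'\to\infty$, and $x'-x\to0$ because $G$ is bounded and uniformly Lipschitz in $s$. In the third case $y'+\tau'\geqslant y(b+\lambda)\to\infty$. So $h'\to\infty$ and $x'-x=O(e^{-y}+e^{-y'-\tau'})\to0$.

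(II). Use (I) near $h=\infty$. On a bounded set of $h$, the formulas converge uniformly, since $|\sigma'-\sigma|\leqslant\sqrt{yb}$. □

**Launch.** Given $x\in N$, a target $a^*$ and $\xi$, let $z_1,\dots,z_5$ be the increments of the path $\gamma$. Define $S_0(x)=(x,\infty)$ and, for $y>0$,
$$S_y(x)=\big(x-(1-e^{-y})G(z,0),\ (z,0,\log y)\big).$$
Then $S_y(x)\to S_0(x)$ as $y\to0$, uniformly in $x,a^*,\xi$. The trajectory and toll of $S_y(x)$ at time $t$ form the pair $\Gamma(yt)$, where
$$\Gamma(s)=\Big(x+\beta_0(s)\,\mathbf e_q+\sum_{i=1}^5\beta_i(s)z_i,\ \ se^{-s}\Big).\tag{5}$$
This trajectory waits at $x$ until $s=1$ and has run through $\gamma$ by $s=1+\delta$. After that, only its timer moves.

**Lemma 7.** *There is $y_*=y_*(k)\in(0,1]$ such that, in the setting of Lemma 2 and for $0\leqslant y\leqslant y_*$,*
$$\mathbb E_\xi\,\widehat\ell\big(S_y(x_1),\dots,S_y(x_k)\big)\leqslant\Big(1-\frac{\sqrt y}2\Big)f_\ell(x_1,\dots,x_k)+2C_0\sqrt y\;\ell^*.$$

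*Proof.* The case $y=0$ is an equality. Write $f=f_\ell(x_1,\dots,x_k)$, and let $\Psi(s)$ be the $\xi$-average of the integrand of $\widehat\ell$ when $yT=s$.

For $s\leqslant1$ we have $\Psi(s)\leqslant(1+s/4)f$. For $1<s\leqslant1+\delta$, Lemma 2 gives $\Psi(s)\leqslant2C_0(f+\ell^*)$. For $s>1+\delta$, all $w_u$ equal $(0,0,0,\beta_0(s))$, so $g=\ell^*$ and $\Psi(s)\leqslant2\ell^*$. Therefore
$$\Psi(s)-f\leqslant\psi(s)f+2C_0\ell^*\mathbf 1_{s>1},$$
where $\psi$ equals $s/4$, $2C_0$ and $-1$ on these three intervals. Now
$$\int_0^\infty\psi(s)s^{-3/2}ds\leqslant\frac12+\frac1{10}-\frac2{\sqrt{1.05}}<-\frac{\sqrt{2\pi}}2.$$
The density of $yT$ is $\sqrt{y/(2\pi)}\,s^{-3/2}e^{-y/(2s)}$. By dominated convergence, $\mathbb E\psi(yT)\leqslant-\sqrt y/2$ for small $y$. We finish with $\mathbb P(yT>1)\leqslant\sqrt y$. □

### 2.2 Analysis

**Theorem 8** (Ball inequality). *Let $K=9C_0(k)$. For every $\rho>0$ there is $c=c(\rho,k,d,B)\in(0,1)$ such that every instance satisfying Assumption 1 and every $\mu\in M^n$ obey*
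$$\boxed{\min_{\mathcal B(\mu,\rho)}F\leqslant(1-c)\,F(\mu)+c\,K\min L}.$$

*Proof.* Let $a^*$ minimize $L$, and give variable $v$ the target $a_v^*$. We construct a random point of $\mathcal B(\mu,\rho)$, using randomness shared by all variables, for which the inequality holds in expectation term by term.² We mix two moves. The first gains on terms with a variable far from rest, and the second gains on the other terms. Throughout, $C$ denotes constants that depend only on $\rho,k,d,B$.

*Step 1: parameters.* Make the following choices in order, using Lemma 6 for (a) and (d).

(a) Choose $\varepsilon\in(0,1/2)$ such that $R_{b,\lambda}$ moves every point by at most $\rho$ when $b\leqslant\varepsilon$ and $|\lambda-1|\leqslant3\varepsilon$.

(b) Choose $\kappa\in(0,\varepsilon/8]$ such that $y_0=16\kappa^2\leqslant y_*$, and $\mathrm{dist}(S_y(x),S_0(x))\leqslant\rho/2$ whenever $y\leqslant y_0$.

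(c) Choose $A\geqslant1/\varepsilon$ such that $I=[1/A,A]$ satisfies $\mathbb P(T\in I)\geqslant1-\kappa$.

(d) Choose a closed ball $\Omega\subset\mathbb R^{5D+2}$ such that $R_{b,\lambda}$ moves $(x,h)$ by at most $\rho/2$ when $h\notin\Omega$ and $(b,\lambda)\in I\times[0,1]$.

(e) Choose $A'>A$ such that $yA'>3$ for all $h\in\Omega$, and
$$\sqrt{\frac{1-\varepsilon}{2\pi}}\,(t-A)^{-3/2}\leqslant\Big(1-\frac\varepsilon4\Big)p(t)\qquad\text{for }t\geqslant A'.$$

Put $W=[1/A,A']$. For a single state $\mu\in M$, let $q_\mu(t)\in\mathbb T$ be the timer of $X_\mu(t)$, and define
$$\mathrm{osc}(\mu)=\big(\mathbb E\,\mathrm{dist}(q_\mu(t_1),q_\mu(t_2))^2\big)^{1/2},\qquad t_1,t_2\text{ independent and uniform on }W.$$
This function vanishes at rest and is continuous on $M$ by (3). It is positive on $N\times\Omega$, because the timer is strictly increasing once $\tau+yt>3$. Choose $\omega>0$ with $\mathrm{osc}\geqslant3\omega$ on $N\times\Omega$. The set $\{\mathrm{osc}\geqslant\omega\}$ is compact and contains no point at rest. On this set, $J_\mu(t)$ is therefore bounded below by a positive constant for $t\in W$.

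Now fix one term $\ell$, with arguments $\mu_1,\dots,\mu_k$ and value $\ell^*$ at $a^*$. Write
$$\Phi(t)=f_\ell(X_{\mu_1}(t),\dots,X_{\mu_k}(t)),\qquad\bar J=\frac1{4k}\sum_uJ_{\mu_u},$$
$$\Lambda=\widehat\ell(\mu_1,\dots,\mu_k)=\int_0^\infty(1+\bar J)\,\Phi\,p\,dt,\qquad\Lambda_W=\int_W\Phi\,dt.$$
Call the term *active* if $\mathrm{osc}(\mu_u)\geqslant\omega$ for some $u$. The squared distance between two of its timers is at most $16\min(1,g)\leqslant32\Phi$. The triangle inequality in $L^2$ then gives
$$|\mathrm{osc}(\mu_u)-\mathrm{osc}(\mu_1)|^2\leqslant C\Lambda_W.\tag{6}$$

*Step 2: Brownian move.* Start a Brownian motion $Z$ at $1$. Let $b$ be the minimum of $\varepsilon$ and its exit time from $(1-\varepsilon,1+\varepsilon)$, and let $\lambda=Z_b^2$. Apply $R_{b,\lambda}$ to every variable. By (a), we stay in the ball.

Let $T$ be independent of $Z$. By the strong Markov property and Brownian scaling, $T'=b+\lambda T$ has the same law as $T$. By (4), the expected new value of the term is
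$$\Lambda-\mathbb E\Big[\frac b{T'}\,\bar J(T')\,\Phi(T')\Big]=\Lambda-\int_0^\infty\mathbb E\Big[\frac b{t\lambda}\,p\Big(\frac{t-b}\lambda\Big)\Big]\bar J(t)\,\Phi(t)\,dt.$$
The inner expectation is continuous in $t>0$. It is positive because $\mathbb P(0<b<t)>0$. So it is bounded below on $W$, and there is a constant $c_1>0$ with
$$\mathbb E[\text{new value}]\leqslant\Lambda-c_1\Lambda_W\mathbf 1_{\rm active}.\tag{7}$$

*Step 3: restart move.* Draw $\xi$, and independently draw $t_0$ from the law of $T$ conditioned on $I$. For a state $\mu\in M$ and $\theta\in[-1,1]$, define
$$U_\theta\mu=\begin{cases}R_{b,\lambda}\,\mu,\quad b=(1-\theta)t_0+\theta\varepsilon,\quad\lambda=(1-\varepsilon)\theta^4,&\text{if }\theta\geqslant0,\\[2pt]S_{y_0\theta^4}\big(X_\mu(t_0)\big),&\text{if }\theta\leqslant0.\end{cases}$$
Both formulas give $(X_\mu(t_0),\infty)$ at $\theta=0$, and $b$ always lies in $I$. Let $\theta(\mu)$ be the projection of $\mathrm{osc}(\mu)/\omega-2$ onto $[-1,1]$. The restart move replaces each $\mu_v$ with $U_{\theta(\mu_v)}\mu_v$.

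If $\theta(\mu_v)=1$, the variable moves by at most $\rho$, by (a). Otherwise $\mathrm{osc}(\mu_v)<3\omega$, so $h_v\notin\Omega$, and it moves by at most $\rho$, by (d) and (b). We claim that, for some constant $C_1>0$,
$$\mathbb E[\text{new value}]\leqslant(1-\kappa)\Lambda+\kappa K\ell^*+C_1\Lambda_W\mathbf 1_{\rm active}.\tag{8}$$

If the term is not active, then $\theta(\mu_u)=-1$ for all $u$. Lemma 7 and (c) bound its expected new value by
$$(1-2\kappa)\,\mathbb E\Phi(t_0)+8C_0\kappa\ell^*\leqslant\frac{1-2\kappa}{1-\kappa}\Lambda+8C_0\kappa\ell^*,$$
which implies (8). Steps 4 and 5 treat active terms.

*Step 4: a common parameter.* We show that, for every $\theta\in[-1,1]$,
$$\mathbb E\,\widehat\ell(U_\theta\mu_1,\dots,U_\theta\mu_k)\leqslant(1-\varepsilon/4)\Lambda+C\Lambda_W+8C_0\kappa\ell^*.\tag{9}$$
For $\theta\leqslant0$, this follows from Lemma 7 and $\mathbb E\Phi(t_0)\leqslant C\Lambda_W$.

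For $\theta>0$, (4) bounds the left side by $\mathbb E[(1+\bar J(T'))\Phi(T')]$, where $T'=b+\lambda T\geqslant1/A$. The density of $T'$ is at most $C$: condition on $T$ if $\theta\leqslant1/2$, and on $t_0$ otherwise. For $t\geqslant A'$, its density given $t_0$ is
$$\frac1\lambda\,p\Big(\frac{t-b}\lambda\Big)\leqslant\sqrt{\frac\lambda{2\pi}}\,(t-A)^{-3/2}\leqslant\Big(1-\frac\varepsilon4\Big)p(t)$$
by (e). Splitting the expectation at $A'$ proves (9).

*Step 5: unequal parameters.* Fix a state $\mu\in M$, its target, $t_0$ and $\xi$. Let $Y_\theta$ be the pair formed by the trajectory and toll of $U_\theta\mu$ at time $T$. It is continuous in $\theta$, and smooth for $\theta\neq0$. We claim that
$$\|\partial_\theta Y_\theta\|\leqslant C+\frac C{|\theta|}\min(1,\theta^4T).\tag{10}$$

For $\theta<0$, we have $Y_\theta=\Gamma(s)$ with $s=y_0\theta^4T$. So $\partial_\theta Y_\theta=4s\Gamma'(s)/\theta$, and (5) gives $\|s\Gamma'(s)\|\leqslant C\min(1,s)$.

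For $\theta>0$, Definition 3 gives $\|X_\mu'(t)\|+|J_\mu'(t)|\leqslant Cy(1+yt)e^{-yt}\leqslant C/t$. By (4),
$$\|\partial_\theta Y_\theta\|\leqslant C\Big(1+\frac{|\partial_\theta T'|}{T'}\Big),\qquad\partial_\theta T'=\varepsilon-t_0+\frac{4\lambda T}\theta.$$
Since $T'\geqslant1/A+\lambda T$, (10) follows.

By (1) and (10), $\mathbb E_T\|\partial_\theta Y_\theta\|^2\leqslant C$. Integrating in $\theta$ gives
$$\mathbb E_T\,\mathrm{dist}(Y_\theta,Y_{\theta'})^2\leqslant C|\theta-\theta'|^2.\tag{11}$$

Let $P$ be the integrand of Definition 3, viewed as a function on $(N\times[0,1])^k$. Its square root is a product of two bounded Lipschitz functions. Hence
$$P(Y')\leqslant(1+\varepsilon/8)P(Y)+C\,\mathrm{dist}(Y,Y')^2.$$
Apply this with $Y'$ given by the actual parameters $\theta(\mu_u)$, and with $Y$ given by the common parameter $\theta(\mu_1)$. By (6) and (11), the last term has expectation at most $C\Lambda_W$. By (9), the expected new value is at most
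$$(1-\varepsilon/8)\Lambda+9C_0\kappa\ell^*+C\Lambda_W.$$
As $\kappa\leqslant\varepsilon/8$, this proves (8).

*Step 6: mixing.* Use the restart move with probability $\eta=c_1/(c_1+C_1)$, and the Brownian move otherwise. The terms in $\Lambda_W$ from (7) and (8) cancel, which leaves
$$\mathbb E[\text{new value}]\leqslant(1-\eta\kappa)\Lambda+\eta\kappa K\ell^*.$$
Averaging over the $m$ terms proves the theorem with $c=\eta\kappa$. □

² Testing a point with a shared random perturbation built from a solution is also the strategy of McRae and Boumal [2024], where the perturbation is a tangent vector.

### 2.3 Landscape

**Corollary 9.** *Under Assumption 1, every local minimum $\mu$ of $F$, strict or not, satisfies $F(\mu)\leqslant K\min L$. If $\min L=0$, then*

*(I) every local minimum is a zero of $F$, and it rounds almost surely to a zero of $L$;*

*(II) the zero set of $F$ and all sublevel sets $\{F<s\}$ with $s>0$ are path-connected.*

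*Proof.* A local minimum minimizes $F$ on some ball around it, so Theorem 8 gives the bound. Lemma 5 then gives (I).

For (II), let $F(\mu)=0$. Then $\Phi\equiv0$ for every term. By (4), applying $R_{1-\lambda,\lambda}$ to all variables, with $\lambda$ going from $1$ to $0$, gives a continuous path of zeros that ends at rest. Fix a zero $a^*$ of $L$. By Lemma 2, for almost every $\xi$ the paths $\gamma$ continue through zeros to a point that depends only on $a^*$. So the zero set is path-connected.

Each component of the open set $\{F<s\}$ contains a minimizer of $F$ over its closure. This point is a local minimum, hence a zero. There is therefore only one component. □

There are thus no energy barriers when $\min L=0$, not even between two solutions.

## 3 Boolean satisfiability

### 3.1 Loss function

Take $k=3$ and $d=1$, so that
$$\boxed{M=\mathbb T^8\times\mathbb S^{42}}.$$
For $a\in\mathbb T$, let $\varsigma_1(a)=\sin^2(\pi a/8)$ and $\varsigma_0(a)=\cos^2(\pi a/8)$ be the probabilities of the values $1$ and $0$. A clause asking that, for some $u\in\{1,2,3\}$, its $u$-th variable equal $b_u$ receives the loss
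$$\ell_b(a_1,a_2,a_3)=\prod_{u=1}^3\varsigma_{1-b_u}(a_u),\qquad b\in\{0,1\}^3.$$
These eight functions satisfy Assumption 1 with an absolute constant $B$. For a formula with $m$ clauses, let $F_{\rm SAT}$ be the average of the corresponding functions $\widehat\ell_b$.

To obtain an assignment from $\mu$, round it to $a$ as in Section 1.4, and set variable $v$ to $1$ exactly when $\varsigma_1(a_v)\geqslant1/2$.

### 3.2 Minima

**Theorem 10.** *Consider any 3-SAT formula with $m$ clauses, and put $\epsilon_m=(16C_{\rm rd}m)^{-2}$.*

*(I) If the formula is satisfiable, then every local minimum of $F_{\rm SAT}$ has value zero and rounds almost surely to a satisfying assignment.*

*(II) If $F_{\rm SAT}(\mu)<\epsilon_m$, then $\mu$ rounds to a satisfying assignment with probability greater than $1/2$. In particular, $\min F_{\rm SAT}\geqslant\epsilon_m$ for an unsatisfiable formula.*

*(III) If some assignment violates at most a fraction $\zeta$ of the clauses, then every local minimum rounds to an assignment that violates an expected fraction $O(\sqrt\zeta)$.*

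*Proof.* A clause violated by the rounded assignment has $\ell_b\geqslant1/8$ at $a$. By Lemma 5, the expected fraction of violated clauses is at most $8C_{\rm rd}\sqrt{F_{\rm SAT}(\mu)}$. Markov's inequality gives (II).

Under the hypothesis of (III), a suitable $a\in\{0,4\}^n$ shows that $\min L\leqslant\zeta$. By Corollary 9, local minima have value at most $K\zeta$. This proves (III), and the case $\zeta=0$ is (I). □

The same manifold handles graph 3-coloring with a single pair interaction. Take $k=2$ and a smooth $\ell(a,a')\in[0,1]$ that vanishes exactly when $\mathrm{dist}(a,a')\geqslant8/3$. Cutting $\mathbb T$ into three half-open arcs of length $8/3$ shows that $\min L=0$ exactly for 3-colorable graphs. Corollary 9 therefore applies to each of them.

### 3.3 Ball descent algorithm

Fix any radius $\rho>0$, and let $c$ be given by Theorem 8. We run the ball-oracle iteration studied by Carmon et al. [2020] and Gruntkowska et al. [2025], followed by a threshold test like the one in Achab [2026].

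1. Initialization: take any $\mu\in M^n$.
2. Ball descent: repeat $\lceil c^{-1}\log(2/\epsilon_m)\rceil=O_\rho(\log m)$ times
$$\mu\leftarrow\text{any minimizer of }F_{\rm SAT}\text{ on }\mathcal B(\mu,\rho).$$
3. If $F_{\rm SAT}(\mu)<\epsilon_m$, answer 'SAT' and round $\mu$ until the assignment satisfies the formula. Otherwise answer 'UNSAT'.

**Corollary 11.** *With exact ball minimizations, the answer is correct for every formula and every initial point.*

*Proof.* For a satisfiable formula, Theorem 8 gives $F_{\rm SAT}\leqslant\frac54(1-c)^j$ after $j$ steps, so the final value is below $\epsilon_m$. Theorem 10 (II) gives the rest. □

**Scope.** Since $O(\log m)$ ball steps decide 3-SAT, one should not expect to perform a step in polynomial time. The proof of Lemma 4 shows that the loss is infinitely flat in the $h$ directions at rest. Gradient descent can therefore stall at critical points that are not local minima. This agrees with the hardness of testing local optimality (Murty and Kabadi [1987]), and with the role of degenerate saddles in tree tensor networks (Furman et al. [2026]). We do not estimate $c(\rho)$, and we do not claim that local minima are global on unsatisfiable formulas. Whether Theorem 10 can hold with real-analytic clause losses remains open.
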